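\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Qs}{Q^\star}
\newcommand{\Kms}{K_{\mathrm{ms}}}

\title{\LARGE\bf Imposing Known Structure on Asynchronous $Q$-Learning: Critical Discount Factors and the Limits of Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a true property of the optimal $Q$-factor can be enforced during learning without destroying convergence. The property is a closed set of tables that is invariant under adding constants. The setting is finite, discounted and totally asynchronous, so outdated values are allowed. We consider all rules that see only the sampled targets and, under stationary targets, settle at a table determined by their means. One geometric constant $E\in[1,2]$ of the set governs the answer. A convergent rule with iterates in the set exists for discount factors below $1/E$, and no settling rule can impose the set above $2/(1+E)$. For value functions that are linear in given features, the critical discount factor is exactly $1/E$, and $E$ is Gr\"unbaum's expansion constant. Among convex constraints on the dependence on the state, Euclidean projection converges for all discount factors exactly for bounds on pairwise differences. Finally, we give a three-state problem in which enforcing monotonicity and submodularity, by projection or by a primal-dual update, makes the iterates unbounded with positive probability. Both properties are true there, and no outdated values are used.
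\end{abstract}

\section{Introduction}
A wireless sensor often has to choose its transmission times before the quality of its channel is known. Dynamic programming can nevertheless reveal the shape of the solution. For remote state estimation, Wu et al.~\cite{wu} proved that the optimal $Q$-factor is monotone and submodular. They proposed to enforce both properties while the $Q$-factor is learned, so that one sample informs many entries.

Existing methods of this kind differ in how they enforce the structure. Monotonicity has been imposed by Euclidean projection~\cite{kt08}, by max-norm projection~\cite{kt10}, and by overwriting the entries that conflict with the latest update~\cite{jp}. Submodularity has been imposed through Lagrange multipliers~\cite{dk,kr,wu}, by analogy with constrained gradient ascent. The Bellman residual is in general not a gradient, so this analogy does not establish convergence.

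This paper considers the question behind these methods: which structures can be enforced at all? Our contributions are as follows. All concern finite discounted problems and closed structures that are invariant under adding constants.
\begin{enumerate}
\item We bound the largest discount factor at which a structure can be imposed under totally asynchronous updates (Theorem~\ref{thm:main}). The converse covers every rule that sees only the targets and has a steady-state response, whether or not it is linear, continuous or memoryless. For linear spaces of value functions we find the critical discount factor exactly.
\item Among convex constraints on the dependence on the state, we characterize those for which Euclidean projection always converges. They are the systems of difference constraints (Theorem~\ref{thm:ls}).
\item We apply these results to the structure in~\cite{wu}. If a rule with a response imposes it safely for all discount factors, then in steady state submodularity cannot change the values of a monotone table (Corollary~\ref{cor:one}). Projection and the primal-dual update can diverge even under independent sampling without delays (Theorem~\ref{thm:div}).
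\end{enumerate}

Two lines of research are closest to ours. The first studies function approximation. Divergence of least-squares schemes goes back to~\cite{baird,tvr}. Gordon~\cite{gordon} proved convergence for fitters that are nonexpansive in the max norm, and traced divergence to fitters that expand it. Interpolation from anchor states~\cite{tvr,zanette} and max-norm fitting~\cite{gkp} follow this principle. These works analyze given schemes, whereas we optimize over the scheme for a given structure.

The second studies totally asynchronous iterations. Our protocol follows Tsitsiklis~\cite{tsi}. The use of outdated values to prove a converse goes back to Chazan and Miranker~\cite{cm}, who treated a fixed linear iteration. We also borrow averaging by invariant means from the theory of Lipschitz retractions~\cite{bl}.

Section~II formulates the problems. Section~III treats general rules and Section~IV treats projection. Section~V gives the divergent example and Section~VI concludes. Proofs are in the appendix.

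\emph{Notations}: $\|\cdot\|$ is the max norm and $\|\cdot\|_2$ the Euclidean norm. The all-ones vector is $\one$ and the $i$-th unit vector is $\delta_i$. Inequalities, maxima and the positive part $[\cdot]^+$ of vectors are taken entrywise.

\section{Problem Setup}
\subsection{System Model}
There are finitely many states, each with finitely many actions. A state-action pair is called an \emph{entry}, and there are $n$ entries. A \emph{table} $q\in\R^n$ has values $(Vq)(s)=\min_a q(s,a)$. A Markov decision process (MDP) consists of costs $c\in\R^n$, a discount factor $\gamma\in[0,1)$ and transition probabilities $P(s|i)$ with $\sum_sP(s|i)\le1$. The missing mass stands for termination, which has value zero. The optimal $Q$-factor $\Qs$ is the unique fixed point of
\[
(\B q)(i)=c(i)+\gamma\sum_sP(s|i)(Vq)(s).
\]

A \emph{structure} is a nonempty closed set $K\subseteq\R^n$ with $K+t\one=K$ for all $t\in\R$. It represents the prior knowledge $\Qs\in K$. The structure of~\cite{wu}, denoted by $\Kms$, has states $\tau\in\{0,\dots,M\}$ and actions $a\in\{0,1\}$. It requires $q(\tau,a)$ to be nondecreasing and $q(\tau,1)-q(\tau,0)$ to be nonincreasing in $\tau$.

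We call $K$ a \emph{value structure} if each state has one entry, so that $V$ is the identity. This is the setting of policy evaluation, whether on states or on state-action pairs. A \emph{linear} value structure is one that is a subspace, i.e., a span of features that contains $\one$.

At time $k\ge0$, an entry $i_k$, a step size $\alpha_k\in[0,1]$ and an integer time $\sigma_k\in[-2,k]$ are chosen from the past, possibly at random. A next state $s_k\sim P(\cdot|i_k)$ is drawn, and the learner receives the target
\begin{equation}\label{eq:target}
Y_k=c(i_k)+\gamma(Vz_{\sigma_k})(s_k).
\end{equation}
Here $z_j$ is the learner's table at time $j\ge0$, and $z_{-2},z_{-1}\in K$ are arbitrary initial copies. The schedule is \emph{admissible} if, almost surely,
\[
\sum_{k:i_k=i}\alpha_k=\infty\ \text{ for all }i,\qquad \sum_k\alpha_k^2<\infty,\qquad\sigma_k\to\infty .
\]
The choice $\sigma_k=k$ means that there are no delays.

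\subsection{Performance Criterion and Problem Formulation}
A \emph{rule} computes $z_k\in\R^n$ as a measurable function of $(i_j,\alpha_j,Y_j)_{j<k}$. It is \emph{$\gamma$-safe} for $K$ if $Vz_k\to V\Qs$ almost surely, for every admissible schedule and every MDP with $\Qs\in K$ and discount factor at most $\gamma$. We use this notion for $0<\gamma<1$.

A rule has \emph{response} $R:\R^n\to\R^n$ if there is a positive probability vector $d$ with the following property. Let $\alpha_k=1/(k+1)$. Suppose that, after an arbitrary finite history, the pairs $(i_k,Y_k)$ are i.i.d.\ with finite support, $i_k\sim d$ and $\mathbb E[Y_k|i_k=i]=y(i)$. Then $z_k\to R(y)$ almost surely. The rule \emph{imposes} $K$ if it has a response with values in $K$.

For convex $K$, the basic example is projected $Q$-learning,
\begin{equation}\label{eq:proj}
z_{k+1}=\Pi\big(z_k+\alpha_k(Y_k-z_k(i_k))\delta_{i_k}\big),\quad z_0\in K,
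\end{equation}
where $\Pi$ is the Euclidean projection onto $K$.

\begin{problem}[General Rules]
For which $\gamma$ can $K$ be imposed by a $\gamma$-safe rule?
\end{problem}
\begin{problem}[Projection]
For which convex $K$ is~\eqref{eq:proj} $\gamma$-safe for every $\gamma<1$?
\end{problem}

\begin{remark}
The table $z_k$ is the one used to form targets. Standard $Q$-learning has the identity as its response, and projecting only its final report does not impose $K$ in our sense. Methods that estimate $P$ from observed transitions are not rules, and our converse does not cover them.
\end{remark}

\section{Imposing Structure with a General Rule}
For a map $R:\R^n\to K$, let $\kappa(R)$ be the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\|VR(y)-Vq\|\le\kappa\|y-q\|,\quad\forall y\in\R^n,\ q\in K,
\end{equation}
with $\kappa(R)=\infty$ if there is none. Define
\[
E(K)=\inf_{R:\R^n\to K}\kappa(R).
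\]
Taking $R(y)$ to be a max-norm nearest point shows that $E(K)\le2$. If $\kappa(R)=1$, then applying~\eqref{eq:kappa} to $q\pm\|y-q\|\one$ gives, for $q\in K$,
\begin{equation}\label{eq:order}
\begin{aligned}
q\le y&\ \Rightarrow\ Vq\le VR(y),\\
q\ge y&\ \Rightarrow\ Vq\ge VR(y).
\end{aligned}
\end{equation}

For a linear value structure, $E(K)$ is the expansion constant~\cite{gr} of the normed space $(K,\|\cdot\|)$. This is the least factor by which any pairwise intersecting balls must be enlarged to have a common point. The two definitions agree because pairwise intersecting cubes in $\R^n$ share a point $y$, and because the balls with centers $q\in K$ and radii $\|y-q\|$ intersect pairwise.

\subsection{Critical Discount Factor}
Given $R$, we average the targets in an auxiliary table $y_k$ and form the next targets from its image:
\begin{equation}\label{eq:aux}
y_{k+1}=y_k+\alpha_k(Y_k-y_k(i_k))\delta_{i_k},\qquad z_k=R(y_k).
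\end{equation}
The first lemma is the usual pseudo-contraction argument~\cite{tsi}.

\begin{lemma}[Sufficiency]\label{lem:suf}
If $R$ is Borel and $\gamma\kappa(R)<1$, then~\eqref{eq:aux} is $\gamma$-safe and $y_k\to\Qs$. If $R$ is continuous, then~\eqref{eq:aux} has response $R$.
\end{lemma}

\begin{lemma}[Oscillation bound]\label{lem:osc}
Let a $\gamma$-safe rule have response $R$, and let $q\in K$. Then $VR(q)=Vq$. Moreover, if $\|y-q\|\le\rho$ and $\|y'-q\|\le\rho$, then
\begin{equation}\label{eq:osc}
\|VR(y)-VR(y')\|\le2\rho/\gamma .
\end{equation}
\end{lemma}

\begin{lemma}[False fixed points]\label{lem:fix}
Let $R:\R^n\to K$ and $\kappa(R)>2/\gamma-1$. Then no rule with response $R$ is $\gamma$-safe. Moreover, some MDP with discount factor $\gamma$ and $\Qs\in K$ has a table $z$ with $z=R(\B z)$ and $Vz\ne V\Qs$.
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}[Critical discount factor]\label{thm:main}
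Let $K$ be a structure, $E=E(K)$ and $0<\gamma<1$.
\begin{enumerate}
\item If $\gamma<1/E$, there is a $\gamma$-safe rule with $z_k\in K$ for all $k$. If $K$ is a convex value structure, this rule also has a response, and so imposes $K$.
\item If $\gamma>2/(1+E)$, no rule that imposes $K$ is $\gamma$-safe. In addition, every map $R:\R^n\to K$ has a false fixed point as in Lemma~\ref{lem:fix}.
\item If $K$ is a linear value structure and $\gamma>1/E$, no rule that imposes $K$ is $\gamma$-safe.
\end{enumerate}
\end{theorem}

In terms of the horizon $\gamma/(1-\gamma)$, the bounds in parts 1 and 2 are $1/(E-1)$ and $2/(E-1)$. They differ by a factor of two for every structure with $E>1$, and part 3 closes this gap in the linear case.

\begin{remark}
The proof of Lemma~\ref{lem:osc}, and hence the sharp constant in part 3, uses outdated values. The false fixed points do not. They already obstruct the exact synchronous iteration $z\mapsto R(\B z)$.
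\end{remark}

\begin{corollary}[Interpolation criterion]\label{cor:sand}
A convex value structure $K$ can be imposed safely at every $\gamma<1$ if and only if the following holds. Whenever finitely many $q_j,q'_l\in K$ satisfy $q_j\le q'_l$ for all $j,l$, some $z\in K$ satisfies $q_j\le z\le q'_l$ for all $j,l$.
\end{corollary}

The criterion holds if $K$ is closed under maxima or under minima. This covers monotone, Lipschitz, convex and concave tables. The resulting rules remain safe when entries are grouped into states with several actions, since $\|Vz-Vq\|\le\|z-q\|$.

\begin{remark}
A normed space of dimension $m$ has $E\le2m/(m+1)$~\cite{gr}, and $E=1$ exactly when its unit ball is a parallelotope~\cite{nachbin}. For a linear value structure, the latter means that every feature vector is a convex combination of those of $m$ states. Thus the anchor states used in~\cite{tvr,zanette} are necessary for imposing linear features safely at all discount factors. On the other hand, any linear value structure of dimension $m$ can be imposed safely when $\gamma<(m+1)/(2m)$.
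\end{remark}

\subsection{Structures in Sensor Scheduling}
We first consider one sensor.

\begin{corollary}[One sensor]\label{cor:one}
The rule~\eqref{eq:aux} with
\[
R(y)(\tau,a)=\min_{\tau'\ge\tau}(Vy)(\tau')
\]
imposes $\Kms$ and is $\gamma$-safe for every $\gamma<1$. Conversely, let $R$ be the response of any rule with these two properties. Then $VR(y)=Vy$ for every table $y$ that is nondecreasing in $\tau$.
\end{corollary}

With the first rule, actions are read from $y_k$, which converges to $\Qs$. The converse says that a safe rule must leave the values of a monotone table unchanged, however badly that table violates submodularity.

With two sensors, one may wish to impose submodularity or separability in the two holding times. This constrains the values themselves.

\begin{corollary}[Two sensors]\label{cor:two}
Let $K$ be a value structure on $\{0,\dots,M\}^2$, $M\ge1$. Suppose that its members are submodular and that it contains all sums $f(\tau_1)+g(\tau_2)$ with $f,g$ nondecreasing. Then $E(K)\ge3/2$, so $K$ cannot be imposed safely for $\gamma>4/5$. The space of all sums $f(\tau_1)+g(\tau_2)$ cannot be imposed safely for $\gamma>2/3$. For $M=1$ it can be for every $\gamma<2/3$.
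\end{corollary}

Safety here refers to all MDPs whose solution has the stated shape. A particular scheduling model may be more benign.

\section{Imposing Structure by Projection}
We call $K$ a \emph{difference system} if, for some $b_{ij}\in\R\cup\{\infty\}$,
\[
K=\{q:\ q(i)-q(j)\le b_{ij}\ \text{for all }i,j\}.
\]
Monotonicity in any partial order, Lipschitz bounds and state aggregation are of this form. For a positive probability vector $d$, let $\Pi_d(y)$ minimize $\sum_id(i)(z(i)-y(i))^2$ over $z\in K$.

\begin{theorem}[Projection]\label{thm:ls}
Let $K$ be a convex structure.
\begin{enumerate}
\item If $K$ is a difference system and $\Qs\in K$, then~\eqref{eq:proj} converges to $\Qs$ almost surely, for every $\gamma<1$ and every admissible schedule.
\item Suppose that all states have the same actions and $K=\{q:q(\cdot,a)\in K_0\text{ for all }a\}$, where $K_0$ is not a difference system. Then~\eqref{eq:proj} is not $\gamma$-safe for $\gamma$ close to $1$. Moreover, for every positive $d$, some MDP with $\Qs\in K$ has a table $z=\Pi_d(\B z)$ with $Vz\ne V\Qs$.
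\end{enumerate}
\end{theorem}

Convexity in the state, on three or more states, therefore separates our two problems. It can be imposed safely by Corollary~\ref{cor:sand}, but not by projection.

For a cone $K=\{q:Tq\ge0\}$, the primal-dual method replaces projection by multipliers. We consider it in the form
\begin{equation}\label{eq:pd}
\begin{aligned}
z_{k+1}&=z_k+\alpha_k\big[(Y_k-z_k(i_k))\delta_{i_k}+T^\top\mu_k\big],\\
\mu_{k+1}&=[\mu_k-\alpha_kTz_k]^+,\qquad\mu_0=0.
\end{aligned}
\end{equation}
By the Karush--Kuhn--Tucker (KKT) conditions, any solution of $z=\Pi_d(\B z)$ is a rest point of the mean dynamics of both~\eqref{eq:proj} and~\eqref{eq:pd}, when $i_k\sim d$ and there are no delays.

\begin{remark}
The multiplier update printed in~\cite{wu} has no positive part, and in that form the convergence claim \cite[Theorem 3]{wu} cannot hold. Suppose that every entry is visited infinitely often and that the tables converge to some $Q$ with $TQ\ne0$. The true solution has $TQ\ne0$ whenever the estimation error varies with $\tau$. With $t_k=\sum_{j<k}\alpha(j)\to\infty$, we get $T^\top\mu_k/t_k\to-T^\top TQ\ne0$. The increments of some entry then eventually have one sign and infinite sum, which is a contradiction.
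\end{remark}

\section{Numerical Example}
We now show that restoring the positive part does not make the method safe. The example has no delays, and its conclusion is proved rather than simulated.

Take $\Kms$ with $M=2$. The rows of $T$ are the four differences $q(\tau+1,a)-q(\tau,a)$ and the two expressions
\begin{equation}\label{eq:rows}
q(\tau,1)-q(\tau,0)-q(\tau+1,1)+q(\tau+1,0),
\end{equation}
for $\tau=0,1$. Every entry leads to state $0$, and $c\in\Kms$ is arbitrary. Then $\B$ maps every table into $\Kms$, and $\Qs$ differs from $c$ by a constant. In particular, $\Qs$ may satisfy all six constraints strictly. Entries are drawn independently from the distribution $d$ below. The vector $w$ is used in the proof.
\begin{center}\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccccc}
\toprule
$(\tau,a)$&$(0,0)$&$(0,1)$&$(1,0)$&$(1,1)$&$(2,0)$&$(2,1)$\\
\midrule
$d$&$0.01$&$0.39$&$0.19$&$0.01$&$0.39$&$0.01$\\
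$w$&$\omega$&$5$&$5$&$-50$&$2.5$&$-50$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Divergence]\label{thm:div}
In this example let $\gamma\in[0.95,1)$, $\sigma_k=k$ and $\alpha_k=1/(k+k_0)$ with $k_0\ge1$. Let $z_0=t\one$, with $t$ sufficiently large in terms of $c$ and $\gamma$. Under either~\eqref{eq:proj} or~\eqref{eq:pd}, the sequence $z_k$ is unbounded with positive probability. This probability tends to $1$ as $k_0\to\infty$.
\end{theorem}

Standard $Q$-learning converges almost surely on the same samples. The divergence is caused by enforcing constraints that are true.

\section{Conclusion}
We related the possibility of imposing a structure on asynchronous $Q$-learning to a single geometric constant. This constant gives the exact critical discount factor for linear value structures. Among convex constraints on the dependence on the state, projection is always safe only for difference systems. Our results concern convergence and make no claim about its speed. The average-cost criterion, the exact threshold for nonlinear structures and the exact threshold without delays remain open.

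\section*{Appendix}
Let $\mathcal F_k$ contain the past together with $i_k,\alpha_k,\sigma_k$. In the proofs of Lemma~\ref{lem:suf} and Theorem~\ref{thm:ls} we write
\[
Y_k=\Qs(i_k)+m_k+\xi_k,\qquad\mathbb E[\xi_k|\mathcal F_k]=0,
\]
where $m_k$ is $\mathcal F_k$-measurable. By~\eqref{eq:target},
\begin{equation}\label{eq:m}
\begin{aligned}
|m_k|&\le\gamma\|Vz_{\sigma_k}-V\Qs\|,\\
|m_k+\xi_k|&\le\gamma\|Vz_{\sigma_k}-V\Qs\|+2\|\Qs\|.
\end{aligned}
\end{equation}
We use the fact that $\sum_k\alpha_k\zeta_k$ converges almost surely for uniformly bounded martingale differences $\zeta_k$.

\subsection{Proof of Lemma~\ref{lem:suf}}
Put $\kappa=\kappa(R)$, and $y_j=z_j$ for $j<0$. Then $\|Vz_j-V\Qs\|\le\kappa\|y_j-\Qs\|$ for all $j\ge-2$. By~\eqref{eq:m} and induction, $\|y_k-\Qs\|$ never exceeds the largest of its three initial values and $2\|\Qs\|/(1-\gamma\kappa)$. Hence the $\xi_k$ are uniformly bounded.

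Let $r=\limsup_k\|y_k-\Qs\|$. Since $\sigma_k\to\infty$, we have $\limsup_k|m_k|\le\gamma\kappa r$. Fix $i$ and set
\[
\epsilon_k=\sum_{j\ge k:\,i_j=i}\alpha_j\xi_j,\qquad u_k=y_k(i)-\Qs(i)+\epsilon_k.
\]
Then $\epsilon_k\to0$. The sequence $u_k$ changes only when $i_k=i$, and then
\[
u_{k+1}=(1-\alpha_k)u_k+\alpha_k(m_k+\epsilon_k).
\]
These step sizes have infinite sum, so $\limsup_k|u_k|\le\gamma\kappa r$. Thus $r\le\gamma\kappa r$, which gives $r=0$.

Under i.i.d.\ targets with means $y$, the same computation with $y$ in place of $\Qs$ and $m_k=0$ gives $y_k\to y$. If $R$ is continuous, then $z_k\to R(y)$.

\subsection{Proof of Lemma~\ref{lem:osc}}
Throughout, draw $i_k$ independently from the vector $d$ in the definition of the response, and let $\alpha_k=1/(k+1)$. The MDP with discount factor zero and $c=q$ has $\Qs=q$ and $Y_k=q(i_k)$. Safety gives $VR(q)=Vq$.

Suppose that~\eqref{eq:osc} fails. After exchanging $y$ and $y'$ if necessary, there are a state $x$ and a number $v$ with
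\[
VR(y)(x)>v+\rho/\gamma,\qquad VR(y')(x)<v-\rho/\gamma.
\]
Consider the MDP with discount factor $\gamma$ and $c=q-\gamma v\one$, in which every entry leads to $x$. Its $\Qs$ differs from $q$ by a constant, so $\Qs\in K$. Its targets are
\[
Y_k=q(i_k)+\gamma\big((Vz_{\sigma_k})(x)-v\big).
\]

Call a time $j$ \emph{high} if $(Vz_j)(x)>v+\rho/\gamma$, and \emph{low} if $(Vz_j)(x)<v-\rho/\gamma$. Choose $z_{-1}$ and $z_{-2}$ to be shifts of $q$ that make $-1$ high and $-2$ low. A high time gives a target above $q(i_k)+\rho$, and a low time gives one below $q(i_k)-\rho$.

Keep one high and one low time, and choose $\sigma_k$ between them with a probability that depends on $i_k$. This produces i.i.d.\ pairs $(i_k,Y_k)$ with finite support and any prescribed means within $\rho$ of $q$. Now alternate between two phases, each lasting at least one step.
\begin{enumerate}
\item Prescribe the means $y$ until a new high time occurs, and keep it in place of the old high time.
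\item Prescribe the means $y'$ until a new low time occurs, and keep it in place of the old low time.
\end{enumerate}
Conditionally on the history at its start, a phase that continued forever would give $z_k\to R(y)$ or $z_k\to R(y')$, respectively. So each phase ends almost surely. It follows that $\sigma_k\to\infty$, and the schedule is admissible. There are infinitely many high and low times, and $\rho>0$ because $y\ne y'$. Hence $(Vz_k)(x)$ does not converge, which contradicts safety.

\subsection{Proof of Lemma~\ref{lem:fix}}
There are $y$, $q\in K$ and a state $x$ such that, with $z=R(y)$ and $\rho=\|y-q\|$,
\[
|(Vz)(x)-(Vq)(x)|>(2/\gamma-1)\rho.
\]
Let $\varsigma\in\{-1,1\}$ be the sign of this difference. Put $\bar q=q-\varsigma\rho\one\in K$ and $\Delta=(Vz)(x)-(V\bar q)(x)$. Then $\varsigma\Delta>2\rho/\gamma$. For a $\gamma$-safe rule, this contradicts Lemma~\ref{lem:osc} with $y'=\bar q$.

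Next, $0\le\varsigma(y-\bar q)\le2\rho\one$, so
\[
p(i)=\frac{y(i)-\bar q(i)}{\gamma\Delta}\in[0,1].
\]
Let entry $i$ lead to $x$ with probability $p(i)$ and terminate otherwise. Set $c=\bar q-\gamma(V\bar q)(x)\,p$. Then $\B\bar q=\bar q$, so $\Qs=\bar q$. Also $\B z=\bar q+\gamma\Delta p=y$. Thus $z=R(\B z)$, and $Vz\ne V\Qs$ because $\Delta\ne0$.

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Existence}
Choose $E<\kappa'<\kappa<1/\gamma$. For each $y\notin K$, some $z\in K$ satisfies $\|Vz-Vq\|\le\kappa'\|y-q\|$ for all $q\in K$. As $y$ has positive distance from $K$, the same $z$ works with constant $\kappa$ on a neighborhood of $y$. Cover $\R^n\setminus K$ by countably many such open sets $U_j$, with points $z^{j}$.

Set $R(y)=y$ on $K$. Off $K$, set $R(y)=z^{j}$ for the first $j$ with $y\in U_j$. Then $R$ is Borel and $\kappa(R)\le\kappa$, so Lemma~\ref{lem:suf} applies.

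For a convex value structure, use instead $R(y)=\sum_j\psi_j(y)z^{j}$ off $K$, where $\{\psi_j\}$ is a locally finite partition of unity subordinate to the cover. Convexity preserves both $R(y)\in K$ and~\eqref{eq:kappa}. This map is continuous off $K$, and~\eqref{eq:kappa} gives continuity at the points of $K$.

\subsubsection{General converse}
If $\gamma>2/(1+E)$, every $R:\R^n\to K$ has $\kappa(R)\ge E>2/\gamma-1$. Apply Lemma~\ref{lem:fix}.

\subsubsection{Sharp converse}
Let $K$ be a linear value structure, and let a $\gamma$-safe rule have response $R:\R^n\to K$. We show that $E\le1/\gamma$.

Every abelian group has an invariant mean, i.e., a positive, normalized, translation-invariant linear functional on all its bounded real functions~\cite[Appendix C]{bl}. Let $\mathfrak m$ be such a mean on $(K,+)$, applied entrywise to vector functions. It does not increase the supremum of the max norm. By linearity, it maps $K$-valued functions into $K$.

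Fix $y\in\R^n$, and define for $u\in K$
\[
f(u)=R(u+y)-u,\qquad g(u)=R(u-y)-u.
\]
Both functions are $K$-valued, and Lemma~\ref{lem:osc} bounds them by $2\|y\|/\gamma$. Let $z=\frac12(\mathfrak mf-\mathfrak mg)\in K$.

Take any $q\in K$. For each $u\in K$, the points $u+(y-q)$ and $u-(y-q)$ lie within $\|y-q\|$ of $u$. Their images under $R$ are $f(u-q)+u-q$ and $g(u+q)+u+q$. By~\eqref{eq:osc},
\[
\|f(u-q)-g(u+q)-2q\|\le2\|y-q\|/\gamma .
\]
Apply $\mathfrak m$ in the variable $u$. Translation invariance gives $\|z-q\|\le\|y-q\|/\gamma$. Since $z$ does not depend on $q$, the map $y\mapsto z$ shows that $E\le1/\gamma$.

\subsection{Proof of Corollaries~\ref{cor:sand}--\ref{cor:two}}
\subsubsection{Corollary~\ref{cor:sand}}
By Theorem~\ref{thm:main}, it suffices to show that the criterion is equivalent to $E=1$. Closed balls in $K$ are compact. Hence $E=1$ implies that some $R$ has $\kappa(R)=1$, and by~\eqref{eq:order} the table $R(\max_jq_j)$ interpolates.

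Conversely, assume the criterion and fix $y$. With $\rho_q=\|y-q\|$, we have $q-\rho_q\one\le y\le q+\rho_q\one$ for all $q\in K$. So the compact sets $\{z\in K:\|z-q\|\le\rho_q\}$ have the finite intersection property. Choosing $R(y)$ in their intersection gives $\kappa(R)=1$.

\subsubsection{Corollary~\ref{cor:one}}
The stated map is continuous and takes values in $\Kms$. For $q\in\Kms$, we have $(Vq)(\tau)=\min_{\tau'\ge\tau}(Vq)(\tau')$. Hence $\kappa(R)=1$, and Lemma~\ref{lem:suf} applies.

For the converse, Lemma~\ref{lem:fix} gives $\kappa(R)=1$. Let $y$ be nondecreasing in $\tau$. The table $q(\tau,a)=(Vy)(\tau)$ belongs to $\Kms$ and lies below $y$. By~\eqref{eq:order}, $VR(y)\ge Vy$. Now fix an action $b$, and set $q(\tau,b)=y(\tau,b)$ and $q(\tau,1-b)=y(\tau,b)+t$. This table belongs to $\Kms$ and lies above $y$ for large $t$. Thus $VR(y)\le y(\cdot,b)$ for both actions $b$.

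\subsubsection{Corollary~\ref{cor:two}}
Let $b_j=\min\{\tau_j,1\}$ and $y=2b_1b_2$. The four tables
\[
1,\qquad2b_1+2b_2-1,\qquad2b_1-1,\qquad2b_2-1
\]
belong to $K$ and are at distance $1$ from $y$. If $z\in K$ is within $\kappa$ of all four, then
\[
4-2\kappa\le z(0,0)+z(1,1)\le z(0,1)+z(1,0)\le2\kappa-2.
\]
So $E\ge3/2$. For $M=1$, the space of sums is the hyperplane orthogonal to $(1,-1,-1,1)$. The orthogonal projection onto it has max-norm operator norm $3/2$, so $E=3/2$. The claims now follow from Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:ls}}
\subsubsection{Difference systems}
Let $u\in\R^n$, $z=\Pi(u)$ and $e=z-\Qs$. The KKT conditions give $u-z=\sum_{i,j}\mu_{ij}(\delta_i-\delta_j)$ with $\mu_{ij}\ge0$. If $\mu_{ij}>0$, then $z(i)-z(j)=b_{ij}\ge\Qs(i)-\Qs(j)$, i.e., $e(i)\ge e(j)$. For every differentiable convex $\varphi$, it follows that
\begin{multline}\label{eq:major}
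\sum_i\varphi(u(i)-\Qs(i))-\sum_i\varphi(e(i))\\
\ge\sum_{i,j}\mu_{ij}\big(\varphi'(e(i))-\varphi'(e(j))\big)\ge0 .
\end{multline}
We use $\varphi_\theta(x)=([|x|-\theta]^+)^2$ with $\theta\ge0$. The choice $\theta=\|u-\Qs\|$ gives $\|e\|\le\|u-\Qs\|$. As in Lemma~\ref{lem:suf}, the errors $e_k=z_k-\Qs$ and the noise $\xi_k$ are therefore uniformly bounded. Since $z_k\in K$ and $\Pi$ is nonexpansive in $\|\cdot\|_2$, we also have $e_{k+1}-e_k\to0$.

Let $r=\limsup_k\|e_k\|$ and $\Phi_k^\theta=\sum_i\varphi_\theta(e_k(i))$. We work on the almost sure event that $\sum_k\alpha_k\varphi_\theta'(e_k(i_k))\xi_k$ converges for every rational $\theta\ge0$. Take a rational $\theta>\gamma r$. By~\eqref{eq:m}, eventually $|m_k|\le\theta$, and then $\varphi_\theta'(x)(m_k-x)\le-2\varphi_\theta(x)$ for all $x$. The derivative $\varphi_\theta'$ is $2$-Lipschitz. Hence~\eqref{eq:major} gives, for large $k$ and a constant $C$,
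\begin{align*}
\Phi_{k+1}^\theta\le{}&\Phi_k^\theta-2\alpha_k\varphi_\theta(e_k(i_k))\\
&+\alpha_k\varphi_\theta'(e_k(i_k))\xi_k+C\alpha_k^2.
\end{align*}
The last two terms form convergent series. Thus $\Phi_k^\theta$ converges, and
\begin{equation}\label{eq:sum}
\sum_k\alpha_k\varphi_\theta(e_k(i_k))<\infty.
\end{equation}

By continuity in $\theta$, all limit points $e$ of $e_k$ give the same function $\theta\mapsto\sum_i\varphi_\theta(e(i))$ on $(\gamma r,\infty)$. Except at finitely many points, its second derivative is twice the number of entries with $|e(i)|>\theta$. So all limit points have the same absolute entries above $\gamma r$, up to order. In particular, each sequence $|e_k(i)|$ has finitely many limit values above $\gamma r$.

The limit values of $|e_k(i)|$ also form an interval, because its increments vanish. If one of them exceeded $\gamma r$, the sequence would converge to it. For a rational $\theta$ between $\gamma r$ and that limit, this contradicts~\eqref{eq:sum}, since $\sum_{k:i_k=i}\alpha_k=\infty$. Therefore $r\le\gamma r$, and $r=0$.

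\subsubsection{Other structures}
Fix any positive $d$. We first check that~\eqref{eq:proj} has response $\Pi_d$. Under i.i.d.\ targets with means $y$, let $X_k=\|z_k-\Pi_d(y)\|_2^2$. Nonexpansiveness of $\Pi$ and the optimality condition for $\Pi_d(y)$ give
\[
\mathbb E[X_{k+1}|\text{past}]\le\big(1-2\alpha_k\min_id(i)\big)X_k+C\alpha_k^2(1+X_k).
\]
By the almost-supermartingale theorem~\cite{rs}, $X_k$ converges and $\sum_k\alpha_kX_k<\infty$. Hence $X_k\to0$. By Lemma~\ref{lem:fix}, it remains to prove $\kappa(\Pi_d)>1$.

First let there be one action, and suppose that $\kappa(\Pi_d)=1$. For $q,q'\in K$, put $y=\max\{q,q'\}$. By~\eqref{eq:order}, $\Pi_d(y)\ge y$. Shift invariance of $K$ implies $\sum_id(i)(\Pi_d(y)(i)-y(i))=0$. Hence $y=\Pi_d(y)\in K$. Likewise, $K$ is closed under minima.

We conclude with the standard lattice approximation argument. Set $b_{ij}=\sup_{q\in K}(q(i)-q(j))$, and let $y$ satisfy all these bounds. By convexity, the range of $q(i)-q(j)$ over $K$ is an interval with endpoints $-b_{ji}$ and $b_{ij}$. So for each $\varepsilon>0$, after a shift, some $q^{ij}\in K$ is within $\varepsilon$ of $y$ at both $i$ and $j$. The table $\min_i\max_jq^{ij}$ belongs to $K$ and is within $\varepsilon$ of $y$ everywhere. As $K$ is closed, $y\in K$. Thus $K$ is a difference system, contrary to the assumption.

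With several actions, $\Pi_d$ acts separately on each column $q(\cdot,a)$. For the first column, the one-action case gives $y_0$ and $q_0\in K_0$ that violate~\eqref{eq:kappa} with $\kappa=1$. Extend both to tables by putting $q_0+t\one$ in every other column. For large $t$, the first column attains all minima over actions, so the violation persists.

\subsection{Proof of Theorem~\ref{thm:div}}
\subsubsection{A linear certificate}
Let $\lambda=0.01$, $D=\operatorname{diag}(d)$, and
\[
\omega=\frac{287.5\gamma-200}{2-\gamma},\qquad W=d^\top w=0.01\omega+2.875.
\]
For $\gamma\in[0.95,1)$ we have $\omega>69$, and so $W>0$. Let $\nu$ equal $2$ and $1$ on the rows~\eqref{eq:rows} with $\tau=0$ and $\tau=1$, and $0$ on the other rows. In the order of the table, $T^\top\nu=(-2,2,1,-1,1,-1)^\top$. Substitution gives
\begin{equation}\label{eq:cert}
(D+\lambda I)w-\gamma W\delta_{(0,0)}=T^\top\nu,\qquad Tw\le-\lambda\nu .
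\end{equation}
For the inequality, note that $w$ is nonincreasing in $\tau$, and that the rows~\eqref{eq:rows} take the values $60-\omega$ and $-2.5$ at $w$. Summing the entries of the equality gives $w^\top\one=-(1-\gamma)W/\lambda<0$.

\subsubsection{Drift}
Put $e_k=z_k-\Qs$, and set $\mu_k=0$ in the case of projection. Transitions are deterministic, so
\[
Y_k-\Qs(i_k)=m_k:=\gamma\big((Vz_k)(0)-(V\Qs)(0)\big),
\]
which does not depend on $i_k$. We have $|m_k|\le\|e_k\|_2$ and $m_k\le\gamma e_k(0,0)+2\|\Qs\|$.

Given the past, $w(i_k)(m_k-e_k(i_k))$ has mean $Wm_k-w^\top De_k$. Let $\zeta_k$ be its deviation from this mean, so that $|\zeta_k|\le4\|w\|\|e_k\|_2$. By~\eqref{eq:cert},
\begin{equation}\label{eq:drift}
Wm_k-w^\top De_k\le\lambda w^\top e_k-\nu^\top Tz_k+C_0,
\end{equation}
where $C_0=2W\|\Qs\|+\nu^\top T\Qs$. Define
\[
L_k=w^\top e_k-\nu^\top\mu_k+C_0/\lambda.
\]

Under~\eqref{eq:proj}, we have $Tz_k\ge0$. The projection adds a vector $T^\top\mu'$ with $\mu'\ge0$, which cannot increase $w^\top e$ because $Tw\le0$. Under~\eqref{eq:pd}, we have $w^\top T^\top\mu_k\le-\lambda\nu^\top\mu_k$ and $\nu^\top\mu_{k+1}\ge\nu^\top\mu_k-\alpha_k\nu^\top Tz_k$. In both cases,~\eqref{eq:drift} yields
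\begin{equation}\label{eq:L}
L_{k+1}\le(1+\lambda\alpha_k)L_k+\alpha_k\zeta_k.
\end{equation}
Since $w^\top\one<0$, we have $L_0<0$ for large $t$, independently of $k_0$.

\subsubsection{Noise}
Let $S_k=\|e_k\|_2^2+\|\mu_k\|_2^2$. Under~\eqref{eq:proj}, projection does not increase the Euclidean distance to $\Qs$. Under~\eqref{eq:pd}, $T\Qs\ge0$ implies $\|\mu_{k+1}\|_2\le\|\mu_k-\alpha_kTe_k\|_2$. The first-order terms containing $\mu_k^\top Te_k$ then cancel in the bound for $S_{k+1}$. In both cases,
\[
2e_k(i_k)(m_k-e_k(i_k))\le m_k^2/2\le S_k/2 .
\]
Hence $S_{k+1}\le(1+\alpha_k/2+C\alpha_k^2)S_k$, and so $S_k\le C'S_0((k+k_0)/k_0)^{1/2}$. The constants do not depend on $k_0$.

Let $G_k=\prod_{j<k}(1+\lambda\alpha_j)$ and $N_k=\sum_{j<k}\alpha_j\zeta_j/G_{j+1}$. The martingale $N_k$ satisfies
\[
\sup_k\mathbb E[N_k^2]\le16\|w\|^2\sum_j\alpha_j^2\,\mathbb E[S_j]=O(1/k_0).
\]
It therefore converges almost surely and in mean square to a limit $N$ of mean zero. The event $\{N<|L_0|\}$ has positive probability. By Chebyshev's inequality, this probability tends to $1$ as $k_0\to\infty$.

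By~\eqref{eq:L}, $L_k\le G_k(L_0+N_k)$, and $G_k$ grows like $k^{\lambda}$. On the event above, $L_k$ thus tends to $-\infty$ at least at this rate. If $z_k$ were bounded, then $\|\mu_k\|=O(\log k)$ and $|L_k|=O(\log k)$, which is impossible. This completes the proof.

\end{document}
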